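# An Algorithm to Learn Bounded-Treewidth Networks with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The independence relations among the observed variables of a causal network are summarized by an ancestral graph. This graph can be dense even when the network, hidden nodes included, is nearly a tree. For polytrees, it is known how to reconstruct a sparse network from these relations alone. In this article, we solve the reconstruction problem for every bounded treewidth, with no parametric assumptions and no conditions on the number, degree or position of the hidden nodes. Given the equivalence class of ancestral graphs and an integer $k$, our algorithm either establishes that no network of treewidth $k$ explains the relations, or returns a network of treewidth at most $f(k)$ that explains them exactly. Its running time is polynomial, with an exponent independent of $k$. We also characterize the independence models that have such explanations. Finally, we determine how far low order independence tests reach beyond polytrees. For every class of skeletons closed under subdividing edges and attaching leaves, the required order equals the size of the largest bond. If bonds are unbounded, exponentially many tests are necessary.

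## 1 Introduction

A few unmeasured variables can make a simple causal system look complicated. Ancestral graphs encode the independence relations among the measured variables [2], and their equivalence class can be learned from independence tests [3]. However, a single hidden common cause already produces a complete ancestral graph. The standard way back to a Directed Acyclic Graph (DAG), which introduces one hidden node per bidirected edge [2], does not restore sparsity. Methods that locate hidden nodes usually rely on additive distances [4, 5], on linearity [6, 7], or on pure children together with restrictions on the mechanisms [8, 9]. With independence relations alone, hidden nodes can be obtained from clique covers when the observed variables do not influence each other [10]. The closest work is that of Sepehr and Materassi [1], who recover minimal latent polytrees from tests with at most one conditioning variable. Their result raises two questions: whether sparse networks can be reconstructed once the skeleton has cycles, and when low order tests suffice to do so.

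This article answers both questions. First, if some network of treewidth $k$ explains the independence relations, then a network of treewidth at most $f(k)$ that explains them can be computed in polynomial time from the equivalence class of ancestral graphs (Theorem 15). Second, the existence of such a network is characterized by three conditions on the observed variables (Theorem 16). Third, the order of the tests needed to learn the equivalence class is the size of the largest minimal edge cut allowed in the skeleton, and the number of tests is polynomial exactly when this size is bounded (Theorem 9). Earlier bounds on the number of tests assume an ancestral graph of bounded degree [11] or the absence of hidden nodes [12]. We are not aware of an earlier distribution-free reconstruction result even for treewidth two. The guarantee differs from that of [1]: the output is equivalent to the actual network, which is no longer identifiable, and the function $f$ is very large.

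## 2 Preliminaries, Assumptions and Problem Definition

We write $\mathrm{pa}$, $\mathrm{ch}$ and $\mathrm{an}$ for parents, children and ancestors. Every node counts as its own ancestor.

**Definition 1** (Latent network and its model). *A latent network is a DAG $G$ whose nodes are split into a visible set $V$ and a hidden set $L$. The statement $\mathcal I(x,S,y)$, of order $|S|$, says that $S$ d-separates $x$ and $y$. The model of $G$ is the set of its valid statements that involve only visible nodes, and $G$ is said to explain this model. The treewidth of $G$ is that of its skeleton on $V\cup L$. The latent treewidth of a model is the least treewidth of a network that explains it.* □

Throughout, $n=|V|\ge 3$. Polytrees have treewidth one. We use the edge deletion criterion [13]: $\mathcal I(x,S,y)$ holds if and only if $x$ and $y$ are disconnected after $G$ is restricted to $\mathrm{an}(S\cup\{x,y\})$ and the edges leaving $S$ are deleted.

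**Definition 2** (Mixed graph). *A mixed graph $H$ on $V$ has directed edges, which form no directed cycle, and bidirected edges. A pair may carry both. A district of $H[A]$ is a connected component of its bidirected part. Two nodes of $A$ are linked in $H[A]$ if they lie in $K\cup\mathrm{pa}(K)$ for one district $K$. The model of $H$ contains $\mathcal I(x,S,y)$ if $S$ meets every sequence from $x$ to $y$ whose consecutive nodes are linked in $H[\mathrm{an}(S\cup\{x,y\})]$.* □

This is $m$-separation [14]. Adding edges can only remove statements. Also, no set separates $x$ and $y$ exactly when they are linked in $H[\mathrm{an}(x,y)]$.

The *projection* of a latent network has $u\to v$ when a directed path with hidden interior leads from $u$ to $v$. It has $u\leftrightarrow v$ when such paths lead from one hidden node to both. The projection has the same model as the network [15], and every mixed graph is a projection.

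**Definition 3** (Ancestral graph, essential graph and buckets). *Two visible nodes are adjacent if no set of visible nodes separates them. The ancestral graph of a network, or of a mixed graph, joins adjacent nodes by $u\to v$ if $u\in\mathrm{an}(v)$, and by $u\leftrightarrow v$ if neither is an ancestor of the other. The essential graph $E$ of a model keeps the arrowheads common to the ancestral graphs of all networks that explain it. The bucket $[v]$ is the connected component of $v$ in the undirected part of $E$.* □

Passing to the ancestral graph preserves the model and the ancestor relation on $V$ [2]. We recall the main properties of $E$.

**Proposition 4** ([3, 16, 17]).

- *(a) If $E$ contains $x\to v$ or $x\leftrightarrow v$, then $x$ is joined in the same way to every node of $[v]$. In particular, all edges inside a bucket are undirected.*
- *(b) Buckets are chordal. Orienting each bucket without directed cycles or v-structures gives an ancestral graph with the same model, whose v-structures all belong to $E$. We call it a completion of $E$.*
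- *(c) The graph $E$ can be computed in polynomial time from the adjacencies and one separating set for each nonadjacent pair.*

We also need a notion of tree-likeness for dense graphs. By a *structure* we mean a finite set with a fixed list of unary and binary relations.

**Definition 5** (Layout and width). *A layout of a structure is a tree whose leaves are its elements and whose internal nodes have degree three. Each edge splits the elements into two sides. Two elements of a side are in the same class if they have the same relations, in both directions, with every element of the other side. The width of the layout is the largest number of classes in a side.* □

Bounded width is equivalent to bounded clique-width. Below, *bounded* means bounded by a computable function of the parameters at hand. *Fixed-parameter time* means a bounded multiple of $n^{O(1)}$, with an absolute exponent. Monadic second-order (MSO) formulas quantify over elements and sets of elements. They can express reachability, and hence both notions of separation above.

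**Proposition 6.**

- *(a) A directed graph of bounded treewidth has a layout of bounded width [18].*
- *(b) A layout of bounded width keeps bounded width when a relation defined by a fixed MSO formula is added to the structure. This is a form of the Feferman–Vaught composition theorem [18].*
- *(c) Given $w$, one can in fixed-parameter time find a layout of bounded width or establish that none has width at most $w$ [19, 20].*
- *(d) Given a layout of bounded width, one can in fixed-parameter time find sets satisfying a fixed MSO formula or establish that there are none [18, 21].*
- *(e) A graph of bounded width and bounded clique number has bounded chromatic number [22].*

**Problem Formulation.** Let a probabilistic model be faithful to an unknown latent network, and let $k$ be given. From the independence statements on $V$, construct a network of bounded treewidth that explains them, or establish that their latent treewidth exceeds $k$.

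**Remark 7.** *One cannot ask for the actual network. A hidden root with three visible children has the same model as three hidden roots, one for each pair of these children. Both networks have treewidth at most two and satisfy the degree conditions of [1].*

## 3 An Algorithm to Reconstruct Hidden Networks of Bounded Treewidth

The reconstruction consists of five tasks:

1. Obtain the essential graph from independence tests;
2. Find a layout of the essential graph;
3. Orient the buckets consistently with the layout;
4. Determine which pairs must, and which pairs may, share a hidden ancestor;
5. Place the hidden nodes along the layout.

Only Task 1 uses tests. The main difficulty lies in Task 4. All proofs are given in the Supplementary Material.

### 3.1 Task 1: Obtain the essential graph from independence tests

For each pair of visible nodes we search for a separating set, and then we apply Proposition 4(c). The cost of this search is governed by the following notion.

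**Definition 8** (Bond). *If a connected component of a graph is split into two nonempty connected parts, the set of edges between the parts is a bond.* □

It is natural to consider classes of skeletons closed under subdividing edges and attaching leaves, since these operations only insert a mediator or a measurement.

**Theorem 9.** *Let $\mathcal K$ be a nonempty class of graphs closed under these two operations, and let $b$ be the supremum of the sizes of their bonds. Consider the latent networks with skeleton in $\mathcal K$.*

- *(i) If $b<\infty$, these networks have treewidth at most $b$, and $E$ can be found in time $n^{b+O(1)}$ with $O(n^{b+2})$ tests of order at most $b$. Tests of smaller order do not determine the model.*
- *(ii) If $b=\infty$, then for every $n$, any algorithm that determines the model with probability at least $2/3$ needs at least $\frac23\,2^{n-2}-1$ tests in the worst case, even if they are adaptive and of arbitrary order.*

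Trees have $b=1$, which explains why third order statistics suffice in [1]. Graphs whose cycles are edge-disjoint have $b=2$. Graphs of treewidth two already fall under (ii).

### 3.2 Task 2: Find a layout of the essential graph

Hiding nodes can make the treewidth of $E$ arbitrarily large, but its width remains bounded.

**Theorem 10.** *If a model has latent treewidth at most $k$, its essential graph has a layout whose width is bounded in terms of $k$.*

We apply Proposition 6(c) with this bound. Either we obtain a layout $T$ of bounded width, or we stop and report that the latent treewidth exceeds $k$.

### 3.3 Task 3: Orient the buckets consistently with the layout

An arbitrary completion need not have bounded width, so we choose one using $T$. Order $V$ by a depth-first traversal of $T$. For an undirected edge $u-v$, delete from its bucket the node $v$ and all neighbors of $v$ except $u$. Let $C(u,v)$ be the component of $u$ in what remains. We orient
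$$u\to v\quad\text{if}\quad \min C(u,v)<\min C(v,u).$$

**Theorem 11.** *This rule defines a completion $M$ of $E$. The width of $T$ for $M$ is bounded in terms of its width for $E$.*

### 3.4 Task 4: Determine which pairs must, and which pairs may, share a hidden ancestor

To lower the treewidth, many edges have to be routed through one hidden node. Such a node is a common cause of everything it reaches, so it may destroy independence relations. Zhang [23] characterized when a single directed edge can be confounded. Here we need to confound many edges at once. We also have to leave out bidirected edges that are mere consequences of others.

**Definition 12** (Redundant edges, admissible colorings and obstructions). *Let $M$ be a completion.*

- *An edge $u\leftrightarrow v$ is redundant if another bidirected path joins $u$ and $v$ inside $\mathrm{an}(u,v)$. Deleting all redundant edges gives $M^-$.*
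- *For a coloring $\chi$ of $V$, the graph $M^\chi$ is obtained from $M$ by adding $u\leftrightarrow v$ for each edge $u\to v$ with $\chi(u)=\chi(v)$. The coloring is admissible if $M^\chi$ and $M$ have the same model.*
- *An obstruction of size $m$ consists of disjoint sets $P,Q$ of $m$ nodes each, with $Q$ pairwise nonadjacent, such that one of the following holds. Either $p\to q$ for all $p\in P$ and $q\in Q$, or $P$ is also pairwise nonadjacent and $p\leftrightarrow q$ is in $M^-$ for all such $p,q$.* □

**Theorem 13.** *For every completion $M$, the graphs $M^-$ and $M$ have the same model. If this model has latent treewidth at most $k$, then $M$ has no obstruction larger than $2(k+1)(k+2)$, and it has an admissible coloring with a number of colors bounded in terms of $k$.*

Both conditions are MSO properties of $M$. By Proposition 6(d), we can test the first and search for the coloring. If either step fails, the latent treewidth exceeds $k$.

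### 3.5 Task 5: Place the hidden nodes along the layout

Suppose that $\chi$ is admissible with $c$ colors and that no obstruction is larger than $\beta$. It now suffices to build a network whose projection lies between $M^-$ and $M^\chi$. The construction extends an idea of Gurski and Wanke [24], who bounded the treewidth of graphs with bounded clique-width and no large bicliques.

From now on, classes refer to the relations of $M^-$ and $M^\chi$ together. Put $s=c\beta+2$. Two nodes are *joinable* if $M^\chi$ has a bidirected edge between them. A set is *thin* if it contains no $s$ pairwise non-joinable nodes.

An internal node $\tau$ of $T$ splits $V$ into three *branches*. Let $P_\tau(v)$ be the class of $v$ in its branch, and let $T_v$ be the set of all $\tau$ for which $P_\tau(v)$ is thin.

---

**Algorithm 1** Hidden Node Placement Algorithm (HNPA)

**Input** the completion $M$, the layout $T$, the coloring $\chi$ and the bound $\beta$

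**Output** a latent network

1. Let $N$ join two nodes $u,v$ when they are not joinable and $T_u\cap T_v\neq\emptyset$. Find a proper coloring $\psi$ of $N$ with the fewest colors.
2. A *port* at $\tau$ is a nonempty intersection of a color class of $\psi$ with a union of thin classes of one branch of $\tau$. Create a hidden node $h(\tau,W)$ for each port $W$.
3. If the branch containing $W$ is a single node $v$, add $h(\tau,W)\to v$. Otherwise, let $\tau'$ be the neighbor of $\tau$ in the direction of $W$. Add $h(\tau,W)\to h(\tau',W\cap B')$ for each branch $B'$ of $\tau'$ that meets $W$.
4. Add $u\to h(\tau,W)$ whenever $|P_\tau(u)|<s$ and $W\subseteq \mathrm{ch}_M(u)$.
5. For any two ports $W,W'$ at $\tau$ whose union is pairwise joinable, add a hidden root with children $h(\tau,W)$ and $h(\tau,W')$.

---

**Theorem 14.** *With $c$, $\beta$ and the width of $T$ as parameters, HNPA runs in fixed-parameter time and outputs a network with the same model as $M$. Its moral graph has bounded treewidth, and its number of nodes is at most a bounded multiple of $n$.*

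Theorems 10, 11, 13 and 14 together give the main result.

**Theorem 15.** *There is a computable function $f$ with the following property. Given $k$ and the essential graph of any latent network, Tasks 2–5 run in time $f(k)\,n^{O(1)}$. They either correctly report that the latent treewidth exceeds $k$, or output a network that explains exactly the same independence statements. This network has at most $f(k)\,n$ hidden nodes, and both its skeleton and its moral graph have treewidth at most $f(k)$.*

The same results yield a characterization. Theorems 10 and 13 give necessity, while Theorems 11 and 14 give sufficiency.

**Theorem 16.** *A family of models of latent networks has bounded latent treewidth if and only if there is an $m$ such that, for every model in the family,*

1. *the essential graph has a layout of width at most $m$;*
2. *no completion has an obstruction larger than $m$;*
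3. *every completion has an admissible coloring with at most $m$ colors.*

## 4 Conclusions and Discussion

We have shown that, for every fixed treewidth, an explicit sparse network with hidden nodes costs only polynomial time beyond learning the ancestral graph up to equivalence. When bonds are bounded, the whole procedure is polynomial and uses tests of bounded order. When they are not, no procedure based on independence tests is polynomial on the whole class.

The third condition of Theorem 16 does not follow from the other two. Take $m$ bidirected four-cycles $a_i\leftrightarrow b_i\leftrightarrow c_i\leftrightarrow d_i\leftrightarrow a_i$, and direct all edges from cycle $i$ to cycle $j$ for $i<j$. Every arrowhead lies in an unshielded collider, so this graph is its own essential graph. It has bounded width and no three pairwise nonadjacent nodes. If $\chi(a_i)=\chi(a_j)$ and $\chi(c_i)=\chi(c_j)$ with $i<j$, then $a_j$ and $c_j$ cannot be separated in $M^\chi$. Thus an admissible coloring needs at least $\sqrt m$ colors, and the latent treewidth is unbounded.

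Our output reproduces the independence relations, and we do not claim that the observed distribution factorizes according to it. We also minimize neither the treewidth nor the number of hidden nodes, and the general tools in Proposition 6 make $f$ too large for practical use. Whether the output treewidth can be made polynomial in $k$ remains open.

# Supplementary Material

## 5.1 Task 1: Obtain the essential graph from independence tests

### 5.1.1 Proof of Theorem 9

*Treewidth.* Take a depth-first search tree of each component of the skeleton. The edges leaving the subtree of a non-root node $v$ form a bond, so at most $b$ nodes above $v$ have a neighbor in this subtree. Let the bag of $v$ consist of $v$ and these nodes. The bags form a tree decomposition of width at most $b$.

*Order $b$ suffices.* Let $S\subseteq V$ be an inclusion-minimal set separating $x$ and $y$. By the edge deletion criterion, $S\cap\mathrm{an}(x,y)$ also separates them, so $S\subseteq\mathrm{an}(x,y)$. Restrict $G$ to $\mathrm{an}(x,y)$, delete the edges leaving $S$, and let $C_x,C_y$ be the components of $x,y$.

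By minimality, restoring the edges leaving any one $z\in S$ connects $C_x$ to $C_y$. Hence each of these components contains $z$ or a child of $z$. The set $X=C_x\cup(S\setminus C_y)$ is therefore connected in $G$, and each $z\in S$ is the tail of an edge between $X$ and $C_y$. Grow these two disjoint connected sets until they partition their component of $G$. The resulting bond has at least $|S|$ edges, so $|S|\le b$. Trying all sets of at most $b$ nodes and applying Proposition 4(c) gives the upper bounds.

*Lower bounds.* Take a graph in $\mathcal K$ with a bond of size at least $m$ between parts $X$ and $Y$. Choose $x\in X$ and $y\in Y$, and direct spanning trees of $X$ and $Y$ toward $x$ and $y$. Choose $m$ edges $p_iq_i$ of the bond. Subdivide every remaining edge by a new node and direct both halves into it. Replace each chosen edge by one of the following:

- a *fork* $p_i\leftarrow z_i\to q_i$;
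- a *collider* $p_i\leftarrow h_i\to z_i\leftarrow h_i'\to q_i$;
- a *proxy* $p_i\leftarrow h_i\to q_i$, with a leaf $h_i\to z_i$.

Let only $x,y,z_1,\dots,z_m$ be visible. The skeleton is still in $\mathcal K$.

In all these networks, no set separates $z_i$ from $x$ or from $y$, and $\mathcal I(z_i,S,z_j)$ holds exactly when $x,y\notin S$. An open path from $x$ to $y$ must cross the bond through one of the $m$ replacements. Conversely, each open replacement extends along the spanning trees to an open path. Thus $\mathcal I(x,S,y)$ holds if and only if there is no proxy and $S$ is exactly the set of fork nodes.

For (i), take $m=b$. The network with $b$ forks and the one with $b-1$ forks and a proxy differ only in a statement of order $b$.

For (ii), take $m=n-2$ and the $2^{n-2}$ networks without proxies. Every test either has the same answer in all of them or is positive in exactly one. A deterministic algorithm using $q$ tests is therefore correct on at most $q+1$ of them. Averaging over the random choices of the algorithm gives the bound. □

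## 5.2 Task 2: Find a layout of the essential graph

### 5.2.1 Proof of Theorem 10

We first express the arrowheads of $E$ on bidirected edges in terms of independence statements. The criterion is closely related to one of Claassen and Heskes [25].

**Lemma 17.** *Let an ancestral graph $M^*$ with essential graph $E$ contain $u\leftrightarrow v$. The arrowhead at $u$ belongs to $E$ if and only if there are $x,y,S$ with $v\in S\cup\{x,y\}$ and $u\notin S\cup\{x,y\}$ such that $\mathcal I(x,S,y)$ holds and $\mathcal I(x,S\cup\{u\},y)$ fails.*

*Proof.* Suppose that some equivalent ancestral graph has $u\to v$. Then adding $u$ to such a set $S$ does not change the ancestral set in Definition 2, so the separation persists.

Conversely, suppose that no such $x,y,S$ exist, and let $H$ be $M^*$ with $u\to v$ added. It suffices to show that every statement $\mathcal I(a,R,b)$ of $M^*$ holds in $H$, since the ancestral graph of $H$ then has the same model and contains $u\to v$.

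Let $A=\mathrm{an}_{M^*}(R\cup\{a,b\})$. If $v\notin A$, the new edge plays no role. Otherwise, the ancestral set in $H$ is $A'=A\cup\mathrm{an}_{M^*}(u)$. Since $u$ and $v$ share a district, $H[A']$ and $M^*[A']$ have the same linked pairs. We may therefore assume that $u\notin A$.

Suppose that a sequence of nodes linked in $M^*[A']$ joins $a$ to $b$ and avoids $R$. As $u$ has no child in $M^*[A']$, all nodes linked to $u$ are linked to each other, so we may remove $u$ from the sequence. Because $R$ separates $a$ and $b$ in $M^*$, some two successive visits $x,y$ of the sequence to $A$ are not linked in $M^*[A]$. Then $S=A\setminus\{x,y\}$ separates $x$ and $y$, while $S\cup\{u\}$ does not. This is a contradiction. □

Now let $G$ be an explaining network of treewidth at most $k$, with ancestral graph $M^*$. Take a layout of $G$ of bounded width. The edges of $M^*$ are MSO-definable in $G$, with $V$ as a unary relation. By Lemma 17, so are the arrowheads of $E$ on the bidirected edges of $M^*$. After adding these relations, the layout has some bounded width $r$.

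Fix an edge of the layout. We claim that at most $r^2$ buckets meet both of its sides. Otherwise, two distinct buckets contain crossing edges $a-b$ and $a'-b'$, with $a,a'$ in one class and $b,b'$ in one class. The pairs $(a,b')$ and $(a',b)$ then have the same relations as $(a,b)$. There are two cases.

- If these edges are bidirected in $M^*$, then $a-b'$ is undirected in $E$, just as $a-b$ is. The two buckets then coincide.
- If they are directed, say $a\to b'$ and $a'\to b$, then their arrowheads are in $E$, because they join distinct buckets. Proposition 4(a) gives both $a\to a'$ and $a'\to a$.

Both cases are contradictory, which proves the claim.

The edge of $E$ between two nodes is determined by the relations already added and by whether the nodes share a bucket. Adding $E$ therefore leaves at most $r(r^2+1)$ classes per side. Removing the hidden leaves, and suppressing tree nodes of degree two, gives the required layout. □

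We note for later use that $G$ and $E$ together form a structure of bounded width.

## 5.3 Task 3: Orient the buckets consistently with the layout

### 5.3.1 Proof of Theorem 11

Write $\mu(u,v)=\min C(u,v)$. The sets $C(u,v)$ and $C(v,u)$ are disjoint. Otherwise, a path from $u$ to $v$ would avoid both the edge $uv$ and all common neighbors of $u$ and $v$, and a shortest such path would close a chordless cycle of length at least four. So every edge is oriented.

Let $u-v-w$ be an induced path in a bucket. No node of $C(u,v)$ is adjacent to $w$, since a shortest path from $u$ to $w$ through $C(u,v)$ would form a chordless cycle with $v$. Hence $C(u,v)\subseteq C(v,w)$, and symmetrically $C(w,v)\subseteq C(v,u)$. A v-structure $u\to v\leftarrow w$ would then give
$$\mu(v,w)\le\mu(u,v)<\mu(v,u)\le\mu(w,v)<\mu(v,w).$$

If a bucket has a directed cycle, then by chordality it has one of the form $u\to v\to w\to u$. Follow a path in $C(u,v)$ from a node $x$ to $u$. If no node before $u$ is adjacent to $w$, then $x\in C(u,w)$. Otherwise $x\in C(w,v)$. Therefore
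$$\mu(u,v)\ge\min\{\mu(u,w),\mu(w,v)\}>\min\{\mu(w,u),\mu(v,w)\}.$$
This cannot hold for all three rotations of the cycle. Thus $M$ is a completion.

Every side of $T$ is an interval of the order or the complement of one, so adding the order at most doubles the width. The orientation rule is MSO-definable from $E$ and the order, and Proposition 6(b) finishes the proof. □

## 5.4 Task 4: Determine which pairs must, and which pairs may, share a hidden ancestor

The completion $M$ need not be the ancestral graph of the actual network. We first develop tools for passing between the two.

### 5.4.1 Anterior sets and cells

We say that $u$ is *anterior* to $v$, written $u\preceq v$, if $E$ has a path from $u$ to $v$ whose edges are undirected or point toward $v$. The set of nodes anterior to some node of $A$ is $\mathrm{ant}(A)$. It contains the visible ancestors of its members in every explaining network.

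**Lemma 18.**

- *(a) If $u\preceq v$ and $[u]\ne[v]$, then some node of $[u]$ is an ancestor in $M$ of all nodes of $[v]$. An edge of $E$ is undirected, directed or bidirected according as both, one or neither of its ends is anterior to the other.*
- *(b) Nonadjacent nodes $x,y$ are separated by $\mathrm{ant}(x,y)\setminus\{x,y\}$.*

*Proof.* (a) Take a path witnessing $u\preceq v$. By Proposition 4(a), the tails of its directed edges form a directed path, and the last of them is a parent of all of $[v]$. Consequently, mutually anterior nodes in distinct buckets would give a directed cycle in $M$. Similarly, $u\preceq v$ together with $u\leftrightarrow v$ would give a bidirected edge between $v$ and one of its ancestors.

(b) Suppose that $x,y\in K\cup\mathrm{pa}(K)$ for a district $K$ of $M[\mathrm{ant}(x,y)]$. If $K=\{z\}$, then $x\to z\leftarrow y$ is a v-structure of $E$, which contradicts $z\in\mathrm{ant}(x,y)$.

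Otherwise, Proposition 4(a) shows that $K$ is a union of at least two buckets, and that any two buckets joined by a bidirected edge are completely joined. By (a), each of these buckets meets $A=\mathrm{an}_M(x,y)$. Thus $K\cap A$ is connected by bidirected edges, and every parent of $K$ outside $K$ is a parent of $K\cap A$. Hence $x$ and $y$ are linked in $M[A]$, so they are adjacent. □

Fix an explaining network $G$ of treewidth at most $k$, and let $M^*$ be its ancestral graph. Suppose that $A\subseteq V$ contains the visible ancestors of its members. Restrict $G$ to $\mathrm{an}_G(A)$ and delete all edges leaving visible nodes. We call the resulting components the *cells* of $A$. If $A\subseteq A'$, each cell of $A$ lies in a cell of $A'$.

A node of $A$ *touches* a cell if the cell contains the node or one of its children. By the edge deletion criterion, $A\setminus\{x,y\}$ separates $x,y\in A$ exactly when they touch no common cell. We write $u\approx v$ if $u$ and $v$ lie in the same cell of $\mathrm{ant}(u,v)$.

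**Lemma 19.**

- *(a) Two nodes $x,y$ are adjacent if and only if they touch a common cell of $\mathrm{ant}(x,y)$.*
- *(b) If the edge between $x$ and $u$ has an arrowhead at $u$ in $M^*$, then $x$ touches the cell of $\mathrm{ant}(x,u)$ containing $u$. If the edge is bidirected in $M^*$, then $x\approx u$.*
- *(c) Let $x,u,v$ be distinct, with $u\approx v$ and $u\in\mathrm{ant}(x,v)$. If $x\approx u$, or if $M^*$ has an edge between $x$ and $u$ with an arrowhead at $u$, then $x$ and $v$ are adjacent.*

*Proof.* Part (a) follows from Lemma 18(b). For (b), the nodes $x$ and $u$ touch a common cell of $V\cap\mathrm{an}_G(x,u)$. An end carrying an arrowhead has no child in $\mathrm{an}_G(x,u)$, so it belongs to this cell. The conclusion passes to the larger set $\mathrm{ant}(x,u)$. In (c), both $x$ and $v$ touch the cell of $\mathrm{ant}(x,v)$ containing $u$. □

### 5.4.2 Consequences of bounded treewidth

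Fix a tree decomposition of $G$ with bags of size at most $k+1$. The bags meeting a connected set form a subtree, and the subtrees of two sets that intersect or are joined by an edge have a common bag. We use two standard facts.

- **(H1)** Pairwise intersecting subtrees have a common node.
- **(H2)** If each subtree of one family meets each subtree of another, then one of the families has a common node. Indeed, if two subtrees of the first family are disjoint, all subtrees of the second contain the path between them.

Let $X_v$ be the cell of $\mathrm{ant}(v)$ containing $v$. Let $Y_v$ be the union of the cells of $\mathrm{ant}(v)$ touched by $v$. Both sets are connected in $G$. If $X_u\cap X_v\neq\emptyset$, then $u\approx v$. If $Y_u\cap Y_v\ne\emptyset$, then $u$ and $v$ are adjacent by Lemma 19(a).

**Lemma 20.** *Let $N_1$ join the adjacent pairs with $u\not\approx v$. Let $N_2$ join the nonadjacent pairs having at least $k+2$ common neighbors anterior to both. Then $N_1$ and $N_2$ have clique number at most $k+1$ and bounded chromatic number.*

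*Proof.* In a clique of $N_1$, the sets $X_v$ are disjoint. By Lemma 19(b), each pair is joined in $M^*$ by a directed edge, say $u\to v$, and $u$ touches $X_v$. By (H1), one bag meets all these sets, so there are at most $k+1$ of them.

In a clique of $N_2$, the sets $Y_v$ are disjoint. By Lemma 19(a), every neighbor $p\preceq v$ of $v$ lies in $Y_v$ or has a child there. For a pair $u,v$ of the clique, apply (H2) to $\{Y_u,Y_v\}$ and to $k+2$ such common neighbors. The latter do not fit in one bag, so $Y_u$ and $Y_v$ meet a common bag. Now (H1) gives the bound.

Both graphs are MSO-definable from $G$ and $E$, which together have bounded width. Propositions 6(b) and 6(e) bound their chromatic numbers. □

**Lemma 21.** *The completion $M$ has no obstruction larger than $2(k+1)(k+2)$.*

*Proof.* In a directed obstruction of size at least $k+2$, the set $Q$ would be a clique of $N_2$, contradicting Lemma 20. It remains to treat bidirected obstructions.

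Each bucket has a unique source in $M$, which we call its *first* node. It is an ancestor of the whole bucket, because shortest paths from it contain no v-structure. Put
$$Z_v=\bigcup_{v'\in[v]}X_{v'}\ \text{ if $v$ is first},\qquad Z_v=X_v\ \text{ otherwise}.$$
These sets are connected in $G$ by Lemma 19(b).

*Step 1: if $u\leftrightarrow v$ is not redundant, then $Z_u\cap Z_v\ne\emptyset$.* We have $u\approx v$. Every edge of their common cell lies inside some $X_z$ with $z\in\mathrm{ant}(u,v)$: follow a directed path in the cell from its head to the first visible node $z$. Hence there is a sequence $u=\ell_0,\dots,\ell_t=v$ in $\mathrm{ant}(u,v)$ such that consecutive sets $X_{\ell_i}$ intersect. Take a shortest one.

If $z\preceq z'$ and $X_z$ meets $X_{z'}$, then $X_z\subseteq X_{z'}$. So no interior term is anterior to a neighboring term, as it could be dropped. Moreover, $u$ and $v$ are incomparable, so any term to which $u$ is anterior is itself anterior to $u$, and likewise for $v$. It follows that consecutive terms are incomparable. They are also adjacent, so they are joined by bidirected edges in $E$.

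Suppose that $u$ is not first, and let $u_0$ be the first node of $[u]$. We have $\ell_1\preceq v$. If $\ell_1\notin[v]$, or if $v$ is not first, then $[\ell_1]$ contains a proper ancestor $a$ of $v$. The path $u\leftrightarrow a\leftrightarrow u_0\leftrightarrow v$ then makes the edge redundant. Thus $\ell_1\in[v]$ and $v$ is first, so $X_u$ meets $Z_v$. The case in which $v$ is not first is symmetric.

If both nodes are first, choose $i<j$ with $\ell_i\in[u]$, $\ell_j\in[v]$ and no term of either bucket in between. Suppose that $j>i+1$. Replace $\ell_i,\ell_j$ by $u,v$, and replace each intermediate term by a node of its bucket lying in $\mathrm{an}_M(u,v)$. Proposition 4(a) shows that the edge is redundant. Hence $j=i+1$, and again $Z_u$ meets $Z_v$.

*Step 2: if $Q$ is pairwise nonadjacent, each node of $G$ lies in at most $2k+4$ of the sets $Z_q$ with $q\in Q$.* The sets $X_q$ are disjoint, so non-first nodes contribute at most one. Suppose that the sets $Z_{q_1},\dots,Z_{q_m}$ of first nodes share a node. Then there are pairwise adjacent nodes $q_i'\in[q_i]$. No edge between them is bidirected, since it would make $q_i$ and $q_j$ adjacent. After renumbering, $q_i'\to q_j'$ for all $i<j$, and hence $q_i'\to q_j$. The nodes $q_{k+3},\dots,q_m$ therefore form a clique of $N_2$, so $m\le 2k+3$.

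Finally, let $P,Q$ be a bidirected obstruction. By Step 1 and (H2), one bag meets all sets $Z_v$ for $v\in P$, or all those for $v\in Q$. Step 2 bounds the size by $(k+1)(2k+4)$. □

### 5.4.3 Construction of the coloring

Call an edge *monochromatic* if its ends have the same color.

**Lemma 22.** *There is a coloring $\chi$ with a bounded number of colors such that every monochromatic edge $u\to v$ of $M$ satisfies the following:*

- *(i) $u\approx v$;*
- *(ii) $\mathrm{pa}_M(u)\subseteq\mathrm{pa}_M(v)$;*
- *(iii) if $[u]\neq[v]$, every $x'\in[v]$ has a parent $x\in[u]$ with $x\approx x'$.*

*Proof.* Let $\chi_0$ be a proper coloring of both $N_1$ and $N_2$ with a bounded number $c_0$ of colors. Adjacent nodes of equal color satisfy $u\approx v$. Nodes of equal color with $k+2$ common parents in $M$ are adjacent. We will refine $\chi_0$, so (i) is automatic.

*Edges inside a bucket.* By Lemma 19(c), the nodes of one color in a bucket induce a disjoint union of cliques. Write one such clique as $w_1,\dots,w_m$, in the order of $M$. Call $j$ a *break* if $\mathrm{pa}_M(w_j)\not\subseteq\mathrm{pa}_M(w_{j+1})$.

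For each break $j$, choose a parent $x_j$ of $w_j$ that is not adjacent to $w_{j+1}$. It lies in the bucket, since otherwise its arrowhead would be in $M^*$ and Lemma 19(c) would make it adjacent to $w_{j+1}$. As the bucket has no v-structure in $M$, the neighbors of $x_j$ in the clique are exactly $w_1,\dots,w_j$. In particular, the nodes $x_j$ are distinct.

Let $h<j$ be breaks with $\chi_0(x_h)=\chi_0(x_j)$. We claim that $x_h$ and $x_j$ are nonadjacent. Otherwise $x_h\approx x_j$, and we consider the edge between $x_j$ and $w_j$ in $M^*$. By Lemma 19(c), an arrowhead at $w_j$ makes $x_j$ adjacent to $w_{j+1}$, while an arrowhead at $x_j$ makes $w_j$ adjacent to $x_h$. Both are false.

Since $x_h\to w_h$ and there is no v-structure, it follows that $w_h\to x_j$. Thus, if $t\ge2$ of the nodes $x_j$ share a color, the last two are nonadjacent and have at least $t-2$ common parents. This forces $t\le k+3$. Each clique therefore has at most $(k+3)c_0$ breaks.

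Let $\mathrm{ext}(v)$ be the set of parents of $v$ in $E$, which is the same for all nodes of $[v]$. Define $\chi(v)$ as the tuple consisting of

- the color $\chi_0(v)$;
- the number of breaks before $v$ in its clique;
- the set of $\chi_0$-colors occurring in $[v]$;
- the number $\min\{|\mathrm{ext}(v)|,k+2\}$.

The number of tuples is bounded. No break lies between the ends of a monochromatic edge inside a bucket, so such an edge satisfies (ii).

*Edges between buckets.* Let $u\to v$ be monochromatic with $[u]\ne[v]$. By Lemma 19(c), every node of $\mathrm{ext}(u)$ is adjacent to $v$. Hence $\mathrm{ext}(u)\cup\{u\}\subseteq\mathrm{ext}(v)$ by Lemma 18(a). Equality of the last coordinates of $\chi$ now forces $|\mathrm{ext}(u)|\ge k+2$.

Any $x\in[u]$ and $x'\in[v]$ of equal $\chi_0$-color thus have $k+2$ common parents. They are adjacent, with $x\to x'$ and $x\approx x'$. Both buckets contain the same colors, which proves (iii). For the same reason, every node of $[u]$ has a child in $[v]$, and so is a parent of $v$. Since $\mathrm{pa}_M(u)\subseteq\mathrm{ext}(u)\cup[u]$, this proves (ii). □

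### 5.4.4 Proof of Theorem 13

*Redundant edges.* Let a path witness the redundancy of $u\leftrightarrow v$. Its interior nodes are proper ancestors of $u$ or $v$, and so are descendants of neither. Every edge $a\leftrightarrow b$ of the path therefore has $\mathrm{an}(a,b)\subsetneq\mathrm{an}(u,v)$. By induction on $|\mathrm{an}(u,v)|$, the nodes $u$ and $v$ share a district of $M^-[\mathrm{an}(u,v)]$. Hence $M^-$ and $M$ have the same districts on every ancestral set, and the same model.

The bound on obstructions is Lemma 21. It remains to show that the coloring of Lemma 22 is admissible.

*Admissibility.* The graphs $M^\chi$ and $M$ have the same directed edges. It suffices to prove that they have the same adjacencies, for then $M$ is the ancestral graph of $M^\chi$. Suppose, to the contrary, that $x$ and $y$ are nonadjacent in $M$ and that $x,y\in K\cup\mathrm{pa}(K)$, where $K$ is a district of $M^\chi[A]$ and $A=\mathrm{an}_M(x,y)$.

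Every bidirected edge of $M^\chi$ joins nodes related by $\approx$, by Lemmas 19(b) and 22(i). Thus $K$ lies in one cell $C$ of $\mathrm{ant}(x,y)$. By Lemma 19(a), one of the two nodes, say $x$, does not touch $C$. In particular, $x\notin K$.

Let $z$ be the last child of $x$ in $K$ in a topological order of $M$. The edge $x\to z$ is not directed in $E$, by Lemma 19(b), so $x\in[z]$. By (ii) and the choice of $z$, no monochromatic edge leads from $z$ to a child in $A$. Let $D\subseteq K$ consist of $z$ and its parents of the same color.

We claim that $M$ has no edge $d\leftrightarrow e$ with $d\in D$ and $e\in A$. Suppose it has one, so that $e\in K$.

- If $d\in[z]$, Proposition 4(a) gives $x\leftrightarrow e$, and hence $x\in K$.
- If $d\notin[z]$, then by (iii) the node $x$ has a parent $x_0\in[d]$ with $x_0\approx x$. Since $x_0\leftrightarrow e$ and $x_0\in A$, we have $x_0\in K$, and hence $x\in C$.

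Both cases are contradictory, which proves the claim.

Next we show that $K=D$. By the claim, only monochromatic directed edges between $d\in D$ and $w\in A$ need to be considered. If $w\to d$, then $w\in D$ by (ii). If $d\to w$, then $d\ne z$, and Lemma 19(c) shows that $w$ equals $z$ or is adjacent to it. In the latter case the edge is neither $z\to w$ nor $z\leftrightarrow w$, so again $w\in D$.

By (ii), we now have $K\cup\mathrm{pa}(K)\subseteq\{z\}\cup\mathrm{pa}(z)$. Since $y$ is not adjacent to $x$, it differs from $z$. Thus $x$ and $y$ are both parents of $z$, which contradicts $z\in\mathrm{an}_M(x,y)$. □

## 5.5 Task 5: Place the hidden nodes along the layout

### 5.5.1 Proof of Theorem 14

By Proposition 6(b), the layout $T$ has some bounded width $r$ for $M^-$ and $M^\chi$. Adjacent nodes of equal $\chi$-color are joinable. Therefore a set that is not thin contains $\beta+1$ pairwise nonadjacent nodes.

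The class $P_\tau(v)$ equals $\{v\}$ at the neighbor of the leaf $v$, and it grows as $\tau$ moves away from $v$. Hence $T_v$ is a subtree, and so is the set of all $\tau$ with $|P_\tau(v)|<s$.

*The coloring $\psi$.* By (H1), the subtrees $T_v$ of a clique of $N$ have a common node. The clique is then contained in at most $3r$ thin classes, so it has fewer than $3rs$ nodes.

Next fix a side $B$ of $T$. For $u\in B$, the part of $T_u$ beyond the edge defining $B$ depends only on the class of $u$. Likewise, for $v\notin B$, the part of $T_v$ on the side of $B$ is one of at most $r$ sets. The $N$-neighbors of $u$ outside $B$ are thus determined by the class of $u$ and by which of these sets $T_u$ meets. So $N$ has width at most $r2^r$.

By Proposition 6(e), the coloring $\psi$ uses a bounded number of colors. By Proposition 6(d), the thinness tests and the search for $\psi$ take fixed-parameter time.

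*No unwanted edges.* Two nodes of a port at $\tau$ have the same $\psi$-color, and their subtrees both contain $\tau$. Hence they are joinable.

In Step 3, the branch $B'$ is contained in the branch of $\tau$ holding $W$, and its classes refine those of that branch. Thus $W\cap B'$ is a port. By induction, the visible nodes reached from $h(\tau,W)$ through hidden nodes are exactly those of $W$.

Every directed path with hidden interior between visible nodes therefore corresponds to a directed edge of $M$. Paths through the nodes $h(\tau,W)$ never turn back in $T$, so the output is acyclic. The visible nodes reached through hidden nodes from any one hidden node are pairwise joinable. Hence the projection is contained in $M^\chi$.

*All directed edges appear.* Let $u\to v$ be in $M$. Let $\tau$ be the last internal node on the path from $u$ to $v$ in $T$ with $|P_\tau(u)|<s$, and let $B$ be its branch containing $v$. The set $\mathrm{ch}_M(u)\cap B$ is a union of classes of $B$.

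This set is thin. That is clear if $B=\{v\}$. Otherwise, the class of $u$ in $V\setminus B$ has at least $s$ nodes, all of which are parents of the whole set. If the set were not thin, we would obtain an obstruction of size $\beta+1$. Its intersection with the $\psi$-color class of $v$ is thus a port, and Step 4 creates a path from $u$ to $v$.

*All non-redundant bidirected edges appear.* Let $u\leftrightarrow v$ be in $M^-$. Let $\tau$ be the last node of $T_u$ on the path from $u$ to $v$, and let $B$ be its branch containing $v$.

Then $P_\tau(v)$ is thin. Again this is clear if $B=\{v\}$. Otherwise, the class of $u$ in $V\setminus B$ is not thin, and it is completely joined to $P_\tau(v)$ by bidirected edges of $M^-$. If neither set were thin, we would obtain an obstruction of size $\beta+1$.

The thin classes $P_\tau(u)$ and $P_\tau(v)$ are completely joined by bidirected edges. Intersecting them with the $\psi$-color classes of $u$ and $v$, respectively, gives two ports with a pairwise joinable union. Step 5 creates the required common hidden ancestor.

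The projection therefore lies between $M^-$ and $M^\chi$. Both graphs have the same model as $M$, and so does the output.

*Size and treewidth.* A bounded number of hidden nodes is created at each of the $n-2$ internal nodes of $T$. Let the bag of $\tau$ contain the hidden nodes created at $\tau$ or at a neighbor of $\tau$, together with the fewer than $3rs$ visible nodes $u$ satisfying $|P_\tau(u)|<s$. The bags containing any given node form a subtree. Every node lies in a common bag with all its parents. These bags form a tree decomposition of the moral graph, and their size is bounded. □
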